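# Compact strong formulations of a ReLU layer can need almost one variable per weight

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anderson, Huchette, Ma, Tjandraatmadja and Vielma describe two ideal formulations of a ReLU neuron over a box. One has an auxiliary variable for each weight, and the other has exponentially many inequalities. We ask whether a layer can avoid both costs by sharing auxiliary variables among its neurons, and show that in the worst case it cannot.

For all $m,n$ we give an explicit layer of $m$ neurons, each with $n+1$ nonzero weights of $O(n)$ bits. Every linear relaxation of this layer that has $M$ inequalities and is at least as strong as the single-neuron convex hulls has at least
$$m\left(\frac{n-1}{\log_2(6n^2M)}-2\right)$$
auxiliary variables. This is tight up to a factor $1+o(1)$ when $\log(mn)\ll\log M\ll n$. The weights are exponentially spread. With integer weights of size at most $\sqrt n$, we obtain $\Omega(n^{3/2}/\log n)$ for infinitely many $m=n$ and polynomial $M$. The main bound also shows that polynomial-size linear descriptions of the lift-and-project closure of a mixed 0–1 program in $N$ variables can require $\Omega(N^2/\log N)$ variables.

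## 1 Introduction

To verify a trained ReLU network, or to optimize over its inputs, one can write a mixed-integer programming (MIP) formulation for each neuron and combine them. The big-$M$ formulation is small but weak. Anderson et al. [1] study two ways to reach the convex hull of each neuron. The multiple choice formulation copies every input of every neuron, so its number of variables is quadratic in the width of the network. Their non-extended formulation removes the copies at the price of exponentially many inequalities, which are then separated on demand.

The neurons of a layer read the same inputs, so a private copy for each neuron looks wasteful. One might hope for a formulation of the whole layer with the same strength, polynomially many inequalities and nearly linearly many variables. Such formulations exist for some layers. We prove that they do not exist in general, and determine the worst-case tradeoff between variables and inequalities.

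### 1.1 MIP formulation preliminaries

A MIP formulation of a set is *sharp* if its LP relaxation projects onto the convex hull of the set. It is *ideal* if its integer variables are integral at all vertices of the relaxation. Ideal formulations are sharp.

Consider a neuron $y=\max\{0,w\cdot\xi+b\}$ over a box, where $w\cdot\xi+b$ takes both signs. After reflecting and rescaling its inputs, we may assume $w\ge0$ and $\xi\in[0,1]^\eta$. The ideal non-extended formulation of [1] is then
$$
\begin{aligned}
&y\ge 0,\qquad y\ge w\cdot\xi+b,\qquad \xi\in[0,1]^\eta,\qquad z\in\{0,1\},\\
&y\le\sum_{i\in I}w_i\xi_i+\Big(b+\sum_{i\notin I}w_i\Big)z\qquad\forall I\subseteq\operatorname{supp}(w).
\end{aligned}\tag{1}
$$
Keeping only $I=\emptyset$ and $I=\operatorname{supp}(w)$ gives the big-$M$ formulation.

A *layer* consists of $m$ neurons $y_1,\dots,y_m$ over one input box.

**Definition 1.** A polyhedron $Q$ in variables $(\xi,y,v)$, with $v\in\mathbb R^K$, is a *strong relaxation* of a layer if

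1. $\operatorname{Proj}_{\xi,y}(Q)$ contains the graph of the layer, and
2. for each $j$, $\operatorname{Proj}_{\xi,y_j}(Q)$ lies in the convex hull of the graph of neuron $j$.

We call $v$ the *auxiliary variables* and write $M$ for the number of inequalities describing $Q$.

Combining any sharp single-neuron formulations gives a MIP whose LP relaxation is strong, with its integer variables counted among the auxiliary variables. It stays strong when valid multi-neuron inequalities are added. Every sharp formulation of the entire layer also has a strong relaxation. The definition places no restriction on the coefficients or on how the auxiliary variables are used.

### 1.2 Our contributions

1. **A tight tradeoff for layers.**
   - **[Theorem 1, Corollary 1]** For an explicit layer with $O(n)$-bit weights, the least number of auxiliary variables is $\Theta(mn/\log M)$ throughout the range $(6mn)^2\le M\le2^{n/8}$. With a constant number of auxiliary variables per neuron, $2^{\Omega(n)}$ inequalities are necessary, however large $m$ is.
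   - **[Theorem 2]** For the gated layers defined in Section 2, a similar bound holds for nonnegative weights of any magnitude, provided any two neurons share at most one input.
2. **A consequence for lift-and-project.**
   - **[Corollary 2]** Among polynomial-size linear descriptions of the lift-and-project closure, the usual quadratic number of variables is worst-case optimal up to a logarithmic factor.
3. **Complementary results.**
   - **[Proposition 2]** For one gated neuron, extra integer variables cannot replace continuous ones in a small sharp formulation.
   - **[Proposition 3]** Sharing does save variables for gated layers with identical low-precision rows, and for square gated layers with 0/1 weight matrices.

### 1.3 Relevant prior work

The multiple choice formulation comes from disjunctive programming [3]. Tjandraatmadja et al. [11] project the binary variable out of (1). Tsay et al. [12] interpolate between big-$M$ and the convex hull by partitioning the inputs of each neuron, which gives up strength to save variables. See [9] for a survey.

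The closest lower bound is due to Conforti, Di Summa and Faenza [5]. They construct two polytopes in $\mathbb R^d$ for which polynomial-size descriptions of the convex hull of the union need $\Omega(d)$ additional variables. Their result concerns one disjunction and is linear in the dimension. Ours concerns many disjunctions over common variables and is nearly quadratic in the dimension.

The standard way to bound the number of variables is to note that eliminating $K$ variables from $M$ inequalities produces at most $M^{K+1}$ facets. For the intersection of the single-neuron hulls of our layer, this gives only $K\gtrsim(n+\log m)/\log M$. Recovering the factor $m$ is the main task of this paper.

We use the factorization of slacks of Yannakakis [13]. Our encoding argument adapts the idea of describing an object by the mistakes of an online predictor, familiar from sample compression [6]. Hertrich and Loho [8] use extension complexity to bound the size of certain networks, whereas here the network is given and its formulation is at issue.

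### 1.4 Starting assumptions and notation

Logarithms have base 2. We write $[n]=\{1,\dots,n\}$, $w(A)=\sum_{i\in A}w_i$, $\mathbf 1_X$ for the indicator vector of $X$, and $\mathbf e^j$ for a unit vector. An equation counts as two inequalities.

## 2 Motivating example: Gated ReLU neurons

Take a matrix $W\in\mathbb R_{\ge0}^{m\times n}$ with nonzero rows $w^1,\dots,w^m$. The *gated layer* of $W$ has inputs $(x,s)\in[0,1]^n\times[0,1]^m$ and outputs
$$y_j=\max\{0,\;w^j\cdot x-w^j([n])(1-s_j)\},\qquad j\in[m].\tag{2}$$
This is an ordinary ReLU layer in which neuron $j$ has one private input $s_j$, its *gate*. When $s_j$ is binary, $y_j=s_j\,(w^j\cdot x)$.

### 2.1 The convex hull of one neuron

For $J\subseteq[n]$, define
$$S_{j,J}(x,s,y)=\sum_{i\notin J}w^j_ix_i+w^j(J)s_j-y_j .$$

**Lemma 1.** The convex hull of the graph of neuron $j$ consists of the points over the box at which $y_j$ is at least the right-hand side of (2) and
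$$y_j\le\sum_{i=1}^nw_i^j\min\{x_i,s_j\}.\tag{3}$$
Inequality (3) is equivalent to $S_{j,J}\ge0$ for all $J\subseteq[n]$.

This is a special case of [11], and we include a short proof.

*Proof.* The right-hand side of (2) is convex, that of (3) is concave, and they agree at the vertices of the box. Hence the stated set is convex and contains the graph.

Conversely, given $(x,s)$, round all coordinates using one uniformly random threshold in $[0,1]$. The resulting vertex has mean $(x,s)$, and its mean output is the right-hand side of (3). Both endpoints of the allowed interval for $y_j$ therefore lie in the convex hull. The last claim follows by expanding the minima. ∎

For $X\subseteq[n]$ and $s\in\{0,1\}^m$, let $p(X,s)$ be the point of the layer's graph with input $(\mathbf 1_X,s)$. Substitution gives
$$S_{j,J}(p(X,s))=\begin{cases}w^j(X\setminus J)&\text{if }s_j=0,\\ w^j(J\setminus X)&\text{if }s_j=1.\end{cases}\tag{4}$$

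### 2.2 Trading inequalities for variables

A standard disaggregation of (1) gives an upper bound. It uses a partition of the inputs, as in [12], but loses no strength.

**Proposition 1.** Let $t\ge1$ be an integer. A layer with $\eta$ inputs, whose neuron $j$ has $\eta_j$ nonzero weights, has a strong relaxation with
$$K\le\sum_j\lceil\eta_j/t\rceil,\qquad M\le2\eta+\sum_j\big(\lceil\eta_j/t\rceil2^t+4\big).$$
For a gated layer, the second bound is at most $6mn2^t$.

*Proof.* A neuron that is affine on the box needs only one equation. For any other neuron, partition its support into $\lceil\eta_j/t\rceil$ blocks $B$ of size at most $t$. Relax $z$ to $[0,1]$ and replace the second line of (1) by
$$y=bz+\sum_Bv_B,\qquad v_B\le\sum_{i\in I}w_i\xi_i+w(B\setminus I)z\quad\forall B,\ \forall I\subseteq B.$$
Projecting out the $v_B$ recovers that line. Use the equation to eliminate one $v_B$, and count $z$ in its place. For a gated layer, $\eta=n+m$ and $\eta_j\le n+1\le 2n$, so $M\le2mn2^t+8mn\le6mn2^t$. ∎

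For a single neuron this is essentially optimal, even if integer variables are not counted.

**Proposition 2.** Consider a gated neuron with $w_1,\dots,w_n>0$. Every sharp MIP formulation of its graph with $k$ continuous auxiliary variables, and any number of integer variables, has at least $2^{n/(k+1)}$ inequalities.

*Proof.* Write the inequalities as $g_r\ge0$ for $r\in[M]$, and fix $J$. The function $S_J$ is nonnegative on the LP relaxation and attains zero there. By Farkas' lemma, $S_J=\sum_{r\in R}\lambda_rg_r$ with all $\lambda_r>0$.

Let $c_r\in\mathbb R^{1+k}$ list the coefficients of $g_r$ on $y$ and on the continuous auxiliary variables. Then $\sum_{r\in R}\lambda_rc_r=(-1,0)$. Choose $R'\subseteq R$ such that the $c_r$, $r\in R'$, are linearly independent and have $(-1,0)$ in their span. The multipliers in $\sum_{r\in R'}\mu_rc_r=(-1,0)$ are unique, so $R'$ determines the affine function $h=\sum_{r\in R'}\mu_rg_r$. This function vanishes at every feasible point where $S_J=0$.

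Let $\alpha_i$ be the coefficient of $x_i$ in $h$. For $i\in J$, the function $S_J$ vanishes at the graph points with $x=\mathbf 1_J-\theta\mathbf e^i$, $s=0$ and $\theta\in[0,1]$. There are uncountably many such points, so two of them are represented with the same integer values. Subtracting the values of $h$ gives $\alpha_i=0$. For $i\notin J$, the points with $x=\mathbf 1_J+\theta\mathbf e^i$ and $s=1$ give $\alpha_i=w_i$ in the same way.

Thus $R'$ determines $J$. Since $1\le|R'|\le k+1$, we get $2^n\le M^{k+1}$. ∎

### 2.3 Neurons can share variables

One cannot simply add the bound of Proposition 2 over the neurons of a layer.

**Proposition 3.**

(a) Suppose that all rows of $W$ are equal, with integer entries less than $2^L$. Then the gated layer has a strong relaxation with $m(L-1)+O(Ln\log n)$ auxiliary variables and $O(Ln(m+\log n))$ inequalities.

(b) For every $W\in\{0,1\}^{n\times n}$ with nonzero rows, the gated layer has a strong relaxation with $O(n^2\log\log n/\log^2n)$ auxiliary variables and polynomially many inequalities.

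*Proof.* For $A\subseteq[n]$ and $0\le a\le|A|$, let $x_{(A,a)}$ be the sum of the $a$ smallest entries of $x$ on $A$. Then
$$\sum_{i\in A}\min\{x_i,s_j\}=\min_a\big\{x_{(A,a)}+(|A|-a)s_j\big\}.\tag{5}$$
We construct linear expressions $h_{A,a}$, shared by all neurons, that are forced to be at most $x_{(A,a)}$ and can all attain these values at once. We use them to impose (3), and then add the box and the lower bounds of Lemma 1.

(a) For $0\le l<L$, let $A_l$ be the set of inputs whose weight has bit $l$ equal to one. Apply a sorting network with $O(n\log n)$ comparators [2] to these inputs. Following Goemans [7], model a comparator with inputs $\alpha,\beta$ by outputs $\gamma,\delta$ satisfying $\gamma\le\alpha$, $\gamma\le\beta$ and $\gamma+\delta=\alpha+\beta$. Let $h_{A_l,a}$ be the sum of the first $a$ outputs of the network.

Mark any $a$ inputs and pass the marks through the network, sending a lone mark at a comparator to $\gamma$. The marked total never increases, and the marks end on the first $a$ outputs. Hence $h_{A_l,a}\le x_{(A_l,a)}$, with equality when the comparators sort exactly. By (5), inequality (3) is expressed by
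$$y_j=\sum_l2^lv_{j,l},\qquad v_{j,l}\le h_{A_l,a}+(|A_l|-a)s_j\quad\forall l,a.$$
The equation eliminates one variable per neuron.

(b) Let $n$ be large, and partition $[n]$ into $\lceil n/t\rceil$ blocks of size at most $t=\lfloor\frac12\log n\rfloor$. For each subset $A$ of a block and each $a$, introduce a variable $h_{A,a}$ with $h_{A,a}\le x(I)$ for all $I\subseteq A$ of size $a$. These are $O(n^{3/2})$ variables.

Collect the blocks into groups of $u=\lfloor\log n/\log(t+1)\rfloor$, with one group possibly smaller. Let $A_j=\operatorname{supp}(w^j)$. For each neuron $j$ and group $G$, introduce $v_{j,G}$ and impose
$$v_{j,G}\le\sum_{B\in G}\big(h_{A_j\cap B,\,a_B}+(|A_j\cap B|-a_B)s_j\big)$$
for each of the at most $(t+1)^u\le n$ choices of $(a_B)_{B\in G}$. By (5), the constraint $y_j\le\sum_Gv_{j,G}$ now expresses (3). There are $O(n^2/(tu))$ variables $v_{j,G}$. ∎

In particular, when $W$ is the all-ones matrix, $O(n\log n)$ auxiliary variables serve any number of neurons. A lower bound for layers must therefore use the values of the weights or the way their supports overlap.

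## 3 Our general machinery: Adding ranks across neurons

Fix a gated layer and a strong relaxation $Q=\{g_r\ge0\ \forall r\in[M]\}$ with $K$ auxiliary variables. For every point $p$ of the graph, fix once and for all a lift $\hat p\in Q$, and write $g_r(p)$ for $g_r(\hat p)$.

By Lemma 1, $S_{j,J}$ is nonnegative on $Q$, and by (4) it attains zero there. Farkas' lemma gives a set $R_{j,J}\subseteq[M]$ and positive multipliers with
$$S_{j,J}=\sum_{r\in R_{j,J}}\lambda_r^{j,J}g_r.\tag{6}$$
Fix one such identity for each pair $(j,J)$. All terms are nonnegative on $Q$, so for every graph point $p$,
$$S_{j,J}(p)=0\quad\Longrightarrow\quad g_r(p)=0\ \text{ for all }r\in R_{j,J}.\tag{7}$$

### 3.1 Test sets

Fix $J\subseteq[n]$. Finite sets $T_1,\dots,T_m$ of graph points are *test sets for $J$* if $S_{j',J}$ vanishes on $T_j$ whenever $j'\ne j$. The *local rank* $\rho_j(J)$ is the rank of the matrix
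$$G_j=\big(g_r(p)\big)_{r\in R_{j,J},\ p\in T_j}.$$

**Lemma 2.** Let $T_1,\dots,T_m$ be test sets for $J$.

(a) On $T_j$, the function $S_{j,J}$ is a positive combination of at most $\rho_j(J)$ of the functions $g_r$.

(b) We have $\sum_j\rho_j(J)\le\min\{M,\ K+n+2m+1\}$.

(c) If every test point has the form $p(X,s)$ with $X\subseteq J$, then $\sum_j\rho_j(J)\le K+2m$.

*Proof.* (a) By (6), the restriction of $S_{j,J}$ to $T_j$ lies in the cone generated by the rows of $G_j$. By Carathéodory's theorem, it is a positive combination of linearly independent rows.

(b) Form a matrix $G$ with rows $(j',r)$ for $r\in R_{j',J}$, columns $(j,p)$ for $p\in T_j$, and entries $g_r(p)$. By (7), $G$ is block diagonal with blocks $G_1,\dots,G_m$, so its rank is $\sum_j\rho_j(J)$. It has at most $M$ distinct rows, and its rows are evaluations of affine functions on $\mathbb R^{n+2m+K}$. This gives both bounds.

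(c) For a test point $p=p(X,s)$, put $p^0=p(X,0)$. Since $X\subseteq J$, (4) shows that every $S_{j',J}$ vanishes at $p^0$. By (7), each entry in the column of $p$ equals $g_r(\hat p)-g_r(\hat p^0)$, which is the linear part of $g_r$ applied to $\hat p-\hat p^0$. These differences have zero $x$-component, so they lie in a space of dimension $K+2m$. ∎

### 3.2 Bounding local ranks by encoding

We will show that a small local rank yields a short description of $J$. The following standard estimate then applies.

**Lemma 3.** If $2^\ell$ objects are assigned distinct words over an alphabet of size $N$, then the average word length is at least $(\ell-1)/\log(2N)$.

*Proof.* There are $N^t$ words of length $t$. The sum of $(2N)^{-\text{length}}$ over the assigned words is therefore at most $\sum_{t\ge0}2^{-t}=2$. By Jensen's inequality, the average length $\bar t$ satisfies $2^\ell(2N)^{-\bar t}\le2$. ∎

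## 4 Applications: Lower bounds for ReLU layers

### 4.1 Weights on many scales

A nonnegative vector *has $\ell$ scales* if it has positive entries $a_1,\dots,a_\ell$, in any positions, with $a_{k+1}\ge4a_k$ for all $k<\ell$.

**Theorem 1.** Suppose that row $j$ of $W\in\mathbb R_{\ge0}^{m\times n}$ has $\ell_j\ge1$ scales, for each $j$. Every strong relaxation of the gated layer of $W$ with $K$ auxiliary variables and $M$ inequalities satisfies
$$\min\{M,\ K+2m\}\ \ge\ \frac{\sum_{j=1}^m(\ell_j-1)}{\log(6n^2M)}.$$

The idea is to recover $J$ from the heaviest input downwards. At each step, a rough estimate of one slack decides the next element. The terms in (6) cannot cancel, so rough estimates of the multipliers are enough, and each multiplier has to be supplied only once.

*Proof.* **Step 1: Choose test sets.** Fix $j$ and write $\ell=\ell_j$. Let $i_1,\dots,i_\ell$ be the positions of the scales $a_1,\dots,a_\ell$ in $w^j$. For $J\subseteq[n]$ and $k\in[\ell]$, set
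$$X_k=J\setminus\{i_1,\dots,i_k\},\qquad p_k=p(X_k,\mathbf e^j),\qquad T_j=\{p_1,\dots,p_\ell\}.$$
At $p_k$, every gate other than $s_j$ is zero and $X_k\subseteq J$. By (4), the sets $T_1,\dots,T_m$ constructed in this way are test sets for $J$, and Lemma 2(c) applies to them.

**Step 2: Read membership from a slack.** By (4),
$$\sigma_k:=S_{j,J}(p_k)=\sum_{h\le k,\ i_h\in J}a_h .$$
Since $\sum_{h<k}a_h<a_k/3$, we have
$$i_k\notin J\ \Rightarrow\ \sigma_k<\frac{a_k}3,\qquad\qquad i_k\in J\ \Rightarrow\ a_k\le\sigma_k<\frac{4a_k}3.\tag{8}$$
Lemma 2(a) gives a vector $\mu\in\mathbb R^M_{\ge0}$ with at most $\rho_j(J)\le\ell$ nonzero entries such that
$$\sigma_k=\sum_r\mu_rg_r(p_k)\qquad\forall k\in[\ell].\tag{9}$$

**Step 3: Define a decoder.** The decoder knows $W$, $j$, $Q$, the fixed lifts and the set $X_\ell=J\setminus\{i_1,\dots,i_\ell\}$. It receives a word whose letters are triples
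$$(k,r,e)\in[\ell]\times[M]\times\{0,\dots,\ell+1\}.$$
It maintains a vector $\tilde\mu\in\mathbb R^M$, initially zero, and processes $k=\ell,\ell-1,\dots,1$. On reaching $k$, it has decided whether each of $i_{k+1},\dots,i_\ell$ belongs to $J$. It therefore knows $X_k$ and all the values $g_r(p_k)$. It computes
$$\tilde\sigma_k=\sum_r\tilde\mu_rg_r(p_k)$$
and proceeds as follows.

- If $\tilde\sigma_k\ge a_k/3$, it declares $i_k\in J$.
- Otherwise, if the next unread letter is $(k,r,e)$ for some $r$ and $e$, it reads that letter, declares $i_k\in J$ and sets $\tilde\mu_r=2^{-e}a_k/g_r(p_k)$.
- Otherwise, it declares $i_k\notin J$.

**Step 4: Construct a short word that decodes correctly.** We run the decoder and append letters as needed. Call $r$ *known* once it has appeared in a letter that was read. We maintain the following invariant: all decisions so far are correct, $\tilde\mu_r=0$ for unknown $r$, and
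$$\mu_r/2<\tilde\mu_r\le\mu_r\quad\text{for known }r.$$

By the invariant and (9), $\tilde\sigma_k\le\sigma_k$. If $\tilde\sigma_k\ge a_k/3$, then (8) shows that $i_k\in J$, so the decoder is correct. If $\tilde\sigma_k<a_k/3$ and $i_k\notin J$, it is correct as well. In these two cases we write no letter for $k$.

Now suppose that $\tilde\sigma_k<a_k/3$ and $i_k\in J$. The known indices contribute at most $2\tilde\sigma_k<2a_k/3$ to (9), while $\sigma_k\ge a_k$. The unknown indices therefore contribute more than $a_k/3$. At most $\ell$ of them have $\mu_r>0$, so some unknown $r$ satisfies
$$\frac1{3\ell}<\frac{\mu_rg_r(p_k)}{a_k}<\frac43 ,$$
where the upper bound follows from (8) and the nonnegativity of the terms in (9). In particular, $g_r(p_k)>0$. Let $e$ be the integer with
$$2^{-e}\le\frac{\mu_rg_r(p_k)}{a_k}<2^{1-e}.$$
Then $e\ge0$ and $2^e<6\ell<2^{\ell+2}$, so $(k,r,e)$ is a letter. We append it. The decoder then decides correctly, and its update gives $\mu_r/2<\tilde\mu_r\le\mu_r$. The invariant is preserved.

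Each letter makes a new index in the support of $\mu$ known. The word therefore has length at most $\rho_j(J)$.

**Step 5: Average over $J$ and sum over the neurons.** For a fixed value of $X_\ell$, the decoder recovers $J$ from its word, so the $2^\ell$ possible sets $J$ have distinct words. The alphabet has $\ell M(\ell+2)\le3n^2M$ letters. Apply Lemma 3 and average over $X_\ell$. For uniformly random $J\subseteq[n]$, we obtain
$$\mathbb E\,\rho_j(J)\ge\frac{\ell_j-1}{\log(6n^2M)}.$$
By Lemma 2(b) and (c), $\sum_j\rho_j(J)\le\min\{M,K+2m\}$ for every $J$. Taking expectations proves the theorem. ∎

**Corollary 1.** Consider the layer
$$y_j=\max\Big\{0,\ \sum_{i=1}^n4^i\,(x_i+s_j-1)\Big\},\qquad j\in[m],\tag{10}$$
over $[0,1]^{n+m}$. Let $\kappa(M)$ be the least number of auxiliary variables in a strong relaxation with at most $M$ inequalities. For $M\ge12mn$,
$$m\left(\frac{n-1}{\log(6n^2M)}-2\right)\ \le\ \kappa(M)\ \le\ m\left\lceil\frac{n+1}{\lfloor\log(M/(6mn))\rfloor}\right\rceil .$$
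Moreover:

(a) $\kappa(M)=\Theta(mn/\log M)$ for $(6mn)^2\le M\le2^{n/8}$.

(b) $\kappa(M)=(1+o(1))\,mn/\log M$ if $\log(mn)=o(\log M)$ and $\log M=o(n)$.

(c) A strong relaxation with at most $cm$ auxiliary variables has at least $2^{(n-1)/(c+2)}/(6n^2)$ inequalities.

(d) For $n\ge2$, every strong relaxation has $\Omega(mn/\log(mn))$ inequalities, whatever its number of variables.

*Proof.* Layer (10) is the gated layer with $w^j_i=4^i$, so every row has $n$ scales. The lower bound is Theorem 1. The upper bound is Proposition 1 with $t=\lfloor\log(M/(6mn))\rfloor$.

In the range of (a), we have $\log(6n^2M)\le2\log M$, $t\ge\frac14\log M$ and $n/\log M\ge8$, which gives the claim. Under the hypotheses of (b), both denominators are $(1+o(1))\log M$, and $n/\log M\to\infty$. Parts (c) and (d) are rearrangements of the bounds on $K+2m$ and on $M$ in Theorem 1. ∎

In the range of (b), sharing does not even improve the leading constant, although all the neurons in (10) apply the same weights to $x$.

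The dependence on precision is also nearly correct. For $L\le2n$, a row of $L$-bit integers can have $\lceil L/2\rceil$ scales. For $m$ copies of such a row, Theorem 1 requires at least $(L/2-1)/\log(6n^2M)-2$ auxiliary variables per neuron. Proposition 3(a) uses $L-1$ per neuron, plus a number that does not depend on $m$.

### 4.2 Sparse weights of any magnitude

When the supports overlap little, no spread in the weights is needed.

**Theorem 2.** Let $W\in\mathbb R_{\ge0}^{m\times n}$ have nonzero rows and $Z$ nonzero entries. Suppose that the supports of any two rows share at most one index. Every strong relaxation of its gated layer satisfies
$$K\ \ge\ \frac{Z-m}{\log(2M)}-n-2m-1 .$$

*Proof.* Let $A_j=\operatorname{supp}(w^j)$. Given $J$, let $T_j$ consist of all points $p(X,s)$ such that

- $X\setminus A_j=J\setminus A_j$, and
- for each $j'\ne j$, we have $s_{j'}=1$ exactly when $X\cap A_j\cap A_{j'}\neq\emptyset$.

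Both $X\cap A_j$ and $s_j\in\{0,1\}$ are free.

We first check that these are test sets. Take $j'\ne j$. On $A_{j'}$, the sets $X$ and $J$ can differ only at the single index of $A_j\cap A_{j'}$, if there is one. If that index lies in $X$, then $s_{j'}=1$ and $J\cap A_{j'}\subseteq X$. Otherwise, $s_{j'}=0$ and $X\cap A_{j'}\subseteq J$. In both cases, (4) gives $S_{j',J}=0$.

Now fix $j$ and $J\setminus A_j$, which determines $T_j$. Encode $J\cap A_j$ by listing the at most $\rho_j(J)$ indices $r$ provided by Lemma 2(a). The common zeros of these $g_r$ on $T_j$ are exactly the zeros of $S_{j,J}$ on $T_j$. By (4), $X=J$ is the only set for which both values of $s_j$ give a zero. The list therefore determines $J$.

Lemma 3 gives $\mathbb E\,\rho_j(J)\ge(|A_j|-1)/\log(2M)$ for uniformly random $J$. Sum over $j$ and apply Lemma 2(b). ∎

**Example 1.** Let $q$ be prime, and let $W$ be the incidence matrix of the nonvertical lines and the points of $\mathbb F_q^2$. Then $m=n=q^2$ and $Z=n^{3/2}$, and every weight of the gated layer is $0$, $1$ or $\sqrt n$. By Theorem 2, every strong relaxation with polynomially many inequalities has $\Omega(n^{3/2}/\log n)$ auxiliary variables. Proposition 1 with $t=\lceil\log n\rceil$ attains this order.

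### 4.3 The lift-and-project closure

Let $P\subseteq\mathbb R^N$ be a polytope in which the variables $z_1,\dots,z_m\in[0,1]$ are required to be binary. Its mixed-integer hull and its lift-and-project closure [4] are
$$P_I=\operatorname{Conv}(P\cap\{z\in\{0,1\}^m\}),\qquad P^{(1)}=\bigcap_{j=1}^m\operatorname{Conv}(P\cap\{z_j\in\{0,1\}\}).$$
Applying [3] to each disjunction describes $P^{(1)}$ with $O(N^2)$ variables and a number of inequalities polynomial in the size of $P$.

**Corollary 2.** For $N=4n$, there is such a polytope $P\subseteq\mathbb R^N$, given by $O(N)$ inequalities with $O(N)$-bit coefficients, with the following property. If a polyhedron with $N^{O(1)}$ inequalities projects onto a set $P'$ with $P_I\subseteq P'\subseteq P^{(1)}$, then it has $\Omega(N^2/\log N)$ variables.

*Proof.* Let $P$ be the LP relaxation of the big-$M$ formulation of (10) with $m=n$, in the variables $(x,s,y,z)$. Every point of the layer's graph lifts to $P_I$. Every point of $P$ with $z_j$ binary projects into the graph of neuron $j$, so $P^{(1)}$ projects into the convex hull of that graph. A polyhedron as in the statement is therefore a strong relaxation of (10), with $z$ counted among its auxiliary variables. Apply Theorem 1. ∎

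The corollary also covers the split closure and the first level of the linear Lovász–Schrijver hierarchy [10], since both lie between $P_I$ and $P^{(1)}$.

## 5 Conclusion

In the worst case, a linear formulation of a layer with the full strength of the single-neuron hulls cannot escape the choice faced in [1]. With polynomially many inequalities, it needs one auxiliary variable for every $O(\log(mn))$ weights. With a constant number of auxiliary variables per neuron, it needs exponentially many inequalities.

These bounds concern exact strength on constructed layers, and they leave three questions open.

- For square gated layers with 0/1 matrices and polynomially many inequalities, the worst-case number of variables lies between $\Omega(n^{3/2}/\log n)$ and $O(n^2\log\log n/\log^2n)$. What is its order?
- Does the bound of Corollary 1 hold for generic dense weights of comparable magnitude?
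- How many variables are needed to recover a fixed fraction of the improvement over big-$M$?
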